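# Fixed Point Sets, Contractive Projections and a Class of Variational Inequalities in Orlicz Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid steepest-descent methods for variational inequalities require the constraint to be a common fixed point set of nonexpansive mappings. In this paper we determine all such sets of dimension at least five, for mappings defined on a whole real Orlicz space $L_\Phi$ with the Luxemburg norm over a $\sigma$-finite measure. We assume that $t\Phi''(t)/\Phi'(t)$ is continuous and lies between two positive constants for $t>0$, and that no identity $\Phi(\lambda t)=c\Phi(t)$ with $\lambda>1$ holds near zero, which excludes $L_p$. The sets are exactly the closed convex sets that are stable under truncation of differences. Consequently, the variational inequality over such a set does not depend on $\Phi$, and it coincides with the Hilbert space one when $L_\Phi\subset L_2$. The proof rests on an extension of Andô's theorem: under the first assumption, if $\Phi$ is not quadratic near zero, then every contractive projection of rank at least four is a weighted conditional expectation. An example built from an elliptic integral shows that the numbers four and five in these classifications cannot be lowered.

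*2020 Mathematics Subject Classification.* 47H09, 46E30, 46B04, 47J20.

*Keywords.* Nonexpansive retract; contractive projection; Orlicz space; variational inequality.

## 1. Introduction and preliminaries

Let $E$ be a real smooth Banach space with normalized duality mapping $j:E\to E^*$. Let $\{T_i\}$ be a family of nonexpansive mappings of $E$ into itself, with $C=\cap_i\mathrm{Fix}(T_i)\ne\emptyset$. For $F:E\to E$, consider the problem of finding

$$p_*\in C:\quad \langle Fp_*,j(p_*-p)\rangle\le 0\quad\forall p\in C. \tag{1}$$

In Hilbert spaces, Yamada [20] solved (1), for strongly monotone Lipschitz $F$, by the hybrid steepest-descent method. For one mapping on a uniformly smooth space and $F=I-u$, Reich [19] obtained the solution as a limit of resolvents. Buong, Anh and Binh [7] introduced the steepest-descent Ishikawa method

$$x^{k+1}=(I-t_kF)T^kx^k,\qquad T^k=(1-\beta_k)I+\beta_kT\big((1-\alpha_k)I+\alpha_kT\big), \tag{2}$$

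with parameters $t_k,\beta_k\in(0,1)$ and $\alpha_k\in[0,1)$ such that

$$t_k\to0,\quad \sum_k t_k=\infty,\quad 0<\inf_k\beta_k\le\sup_k\beta_k<1,\quad \alpha_k\to0. \tag{3}$$

By [7, Theorem 2.1], if $E$ is uniformly smooth and $F$ is $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$, then $x^k$ converges strongly to the unique solution of (1) with $C=\mathrm{Fix}(T)$.

Two questions determine the scope of such results. Which sets $C$ can occur, and which point of $C$ does (1) select? In a Hilbert space every nonempty closed convex set occurs, and $F=I-u$ selects the point nearest to $u$.

Elsewhere, the first question is difficult even for subspaces, where it asks for the ranges of contractive projections, that is, linear projections of norm at most one. Andô [1] proved that these projections are weighted conditional expectations in $L_p$, $1<p<\infty$, $p\ne2$. Nonlinear retracts of $\ell_p$ and $L_p$ were studied by Davis and Enflo [10] and Enflo [11]. Randrianantoanina's survey [16] records that $L_p$ were the only nonatomic Köthe function spaces whose contractive projections had been fully described, and proposes descriptions by conditional expectations in other spaces. She then obtained one for Orlicz sequence spaces whose Orlicz function is smooth and sufficiently different from the square [17]. This is the closest earlier result to ours. Related results on subspaces and contractive sets in modular sequence spaces are in [12], [13]. We know of no corresponding classification, linear or nonlinear, for nonatomic Orlicz spaces other than $L_p$.

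In this paper, we answer both questions in a large class of Orlicz spaces, for all sets of dimension at least five. From now on, $(\Omega,\Sigma,\mu)$ is a $\sigma$-finite measure space and $E=L_\Phi(\mu)$, with

$$\rho(x)=\int\Phi(x)\,d\mu,\qquad \|x\|=\inf\{r>0:\rho(x/r)\le1\}.$$

We always assume the following condition.

**(Φ)** The function $\Phi\in C^1(\mathbb R)$ is even and $\Phi(0)=0$. Its derivative $\varphi$ is positive and continuously differentiable on $(0,\infty)$, and $q_0\le t\varphi'(t)/\varphi(t)\le q_1$ there, for some constants $0<q_0\le q_1<\infty$.

Two further conditions concern the behaviour at zero.

**(N)** The function $\varphi$ is not linear on any interval $(0,\delta)$.

**(A)** There are no $\lambda>1$ and $c,\delta>0$ such that $\varphi(\lambda t)=c\varphi(t)$ on $(0,\delta)$.

Condition (A) implies (N). Under (N), $\varphi'$ is not constant on any $(0,\delta)$, and $\varphi$ is not additive near zero. All three conditions hold for $|t|^p+|t|^q$ and $|t|^p\log(e+|t|)$, where $1<p<q$.

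The dimension of a set means that of its affine hull, and may be infinite. For $a>0$, put $\tau_a(t)=\max\{-a,\min\{t,a\}\}$. Scalar functions act on $E$ pointwise. We call $C$ *truncation-stable* if

$$x+\tau_a(y-x)\in C\qquad\forall x,y\in C,\ a>0. \tag{4}$$

We will show that, under (A), the constraint sets of dimension at least five are exactly the closed convex sets satisfying (4). For these sets, if $E\subset L_2$, the mapping $j$ in (1) can be replaced by the identity. The main step is Andô's theorem for projections of rank at least four, under (N).

The idea of differentiating the duality mapping goes back to Bernau and Lacey [3], and second derivatives of the norm are used in [17]. The obstacle in $L_\Phi$ is that $j(x)$ is proportional to $\varphi(x/\|x\|)$, so duality gives information about $\varphi$ only on the unit sphere. Most of our work consists in passing from the sphere to the ball. The finite-dimensional part of this passage and Example 3.1 draw on the theory of abelian relations of webs and Lie's surfaces of double translation (see [15]). The sufficiency of (4) is proved by truncation arguments of the kind used in [2], [9]; its necessity is the main new assertion.

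We now collect the tools for the proofs. Put $\psi=\varphi^{-1}$ and $\Psi(t)=\int_0^t\psi$. For a subspace $Y$, let $S_Y$ be its unit sphere. Condition (Φ) gives

$$\lambda^{q_0}\varphi(t)\le\varphi(\lambda t)\le\lambda^{q_1}\varphi(t),\qquad \lambda\ge1,\ t>0. \tag{5}$$

Also $\Psi$ satisfies (Φ), and $\Phi(t)$, $t\varphi(t)$ and $\Psi(\varphi(t))$ are comparable. The next facts are standard consequences.

**Lemma 1.1.** (See [18].) *(i) The space $E$ is reflexive, strictly convex and uniformly smooth, and $E^*=L_\Psi$ under the integral pairing.*

*(ii) The mapping $x\mapsto\varphi(x)$ is a homeomorphism of $E$ onto $E^*$, is bounded on bounded sets, and is the derivative of $\rho$. The unit sphere is $\{\rho=1\}$. For $x\ne0$, $j(x)$ is a positive multiple of $\varphi(x/\|x\|)$.*

*(iii) In $E$ and $E^*$, dominated a.e. convergence implies norm convergence, and norm bounded a.e. convergence implies weak convergence.*

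For uniform smoothness, note that (5) gives $|\varphi(s)-\varphi(t)|\le\varepsilon|\varphi(t)|+M_\varepsilon|\varphi(s-t)|$ for every $\varepsilon>0$. Hence $j(x)=\varphi(x)/\langle x,\varphi(x)\rangle$ is uniformly continuous on $S_E$.

**Lemma 1.2.** (Cf. [1], [8].) *Let $P$ be a contractive projection on $E$, and let $Y$ and $Z$ be the ranges of $P$ and $P^*$. Then $j(Y)=Z$. In particular, $\varphi(S_Y)$ meets every ray of $Z$, and*

$$x\in Y\iff\varphi(x)\in Z\qquad\text{whenever }\|x\|=1. \tag{6}$$

*Conversely, if subspaces $Y\subset E$ and $Z\subset E^*$ have the same finite dimension and $\varphi(S_Y)\subset Z$, then there is a contractive projection onto $Y$ whose kernel is the annihilator $Z_\perp$.*

*Proof.* If $y\in Y$, then $P^*j(y)=j(y)$ by smoothness. Any $z\in Z$ has the form $j(x)$, and $\langle Px,z\rangle=\|x\|^2$, so $Px=x$ by strict convexity. For the converse, $j(Y)\subset Z$ gives $Y\cap Z_\perp=\{0\}$. The projection onto $Y$ along $Z_\perp$ satisfies $\|Px\|^2=\langle x,j(Px)\rangle\le\|x\|\|Px\|$. □

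For a closed convex set $C$ and $x\in C$, the tangent cone $K_C(x)$ is the closure of $\cup_{t>0}t(C-x)$. For a closed convex cone $M$, put $\operatorname{lin}M=M\cap(-M)$. By a *retract* we mean the range of a nonexpansive retraction defined on $E$. Retracts are closed, and they are convex because $E$ is strictly convex.

**Lemma 1.3.** *(i) ([5]) A nonempty common fixed point set of nonexpansive mappings of $E$ is a retract.*

*(ii) ([14]) A closed subspace of $E$ which is a retract is the range of a contractive projection.*

*(iii) If $C$ is a retract and $x\in C$, then $K_C(x)$ is a retract and $\operatorname{lin}K_C(x)$ is the range of a contractive projection.*

*Proof of (iii).* Let $Q$ be a nonexpansive retraction onto $C$. The mapping $y\mapsto n(Q(x+y/n)-x)$ is a nonexpansive retraction onto $n(C-x)$. The pointwise weak limit of these mappings along a free ultrafilter is a nonexpansive retraction onto $K_C(x)$. By (i), $K_C(x)\cap(-K_C(x))$ is a retract, and (ii) applies. □

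**Lemma 1.4.** (Cf. [4].) *Let $C\subset E$ be closed and convex, let $O\subset E$ be open, and let $G:E\to E$ be Lipschitz, with $Gx\in K_C(x)$ for $x\in C\cap O$. If $z:[0,\infty)\to O$ solves $z'=Gz$ and $z(0)\in C$, then $z(t)\in C$ for all $t$.*

*Proof.* Suppose that $t_0=\sup\{t:z([0,t])\subset C\}$ is finite. For $t\ge t_0$ close to $t_0$, the point $x\in C$ nearest to $z(t)$ lies in $O$, so $\operatorname{dist}(x+\varepsilon Gx,C)=o(\varepsilon)$ as $\varepsilon\downarrow0$. Thus $d(t)=\operatorname{dist}(z(t),C)$ satisfies $d(t+\varepsilon)\le(1+\varepsilon\operatorname{Lip}G)d(t)+o(\varepsilon)$. Gronwall's inequality gives $d=0$ just after $t_0$, a contradiction. □

**Lemma 1.5.** *Let $f_i$ $(i\in\mathcal I)$ and $g$ be continuous real functions on an open set $D\subset\mathbb R^m$. Suppose that $g(\xi)=g(\xi')$ whenever $f_i(\xi)=f_i(\xi')$ for all $i$. If $X$ takes values in $D$ and all $f_i(X)$ are measurable for a $\sigma$-algebra $\mathcal F$, then so is $g(X)$.*

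*Proof.* By the Lindelöf property in $D\times D$, we may assume that $\mathcal I$ is countable. Put $f=(f_i)$. Each set $D_c=\{g\le c\}$ is $\sigma$-compact, so $f(D_c)$ is Borel, and $D_c=f^{-1}(f(D_c))$. □

Section 2 contains the two classifications and their consequence for (1) and (2). Section 3 gives examples concerning the sharpness of the hypotheses.

## 2. Main results

We begin with linear projections.

**Theorem 2.1.** *Assume (Φ) and (N). Let $P$ be a contractive projection on $E$ of rank at least four, possibly infinite. Then there are a function $h$ in its range and a $\sigma$-algebra $\mathcal F$ of measurable subsets of $\Omega_0=\{h\ne0\}$ such that $Px=0$ off $\Omega_0$ and, on $\Omega_0$,*

$$Px=h\,\mathbb E_\nu(x/h\mid\mathcal F),\qquad d\nu=h^2\varphi'(h)\,d\mu. \tag{7}$$

*If (A) also holds, then $\mu$ is $\sigma$-finite on $\mathcal F$ and, with $\omega=\operatorname{sign}h$,*

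$$Px=\omega\,\mathbb E_\mu(\omega x\mid\mathcal F). \tag{8}$$

*In that case, every $\tau_a$ maps the range of $P$ into itself.*

*Proof.* Let $Y$ and $Z$ be as in Lemma 1.2. Choose countably many $y_i\in S_Y$ whose supports have a maximal union $\Omega_0$, up to null sets. By Fubini's theorem, $\sum_i2^{-i}t_iy_i$ has support $\Omega_0$ for almost all $(t_i)\in[0,1]^{\mathbb N}$. Call an element of $Y$ *full* if its support is $\Omega_0$. All elements of $Y$ and $Z$ vanish off $\Omega_0$, so we work on this set.

In Steps 1 and 2, we strengthen (6) to

$$x\in Y\iff\varphi(x)\in Z\qquad\text{whenever }\|x\|\le1. \tag{9}$$

**Step 1. Proof of (9) when $4\le n=\dim Y<\infty$.**

Fix representatives of bases of $Y$ and $Z$. Evaluation at $s$ then defines $\theta_s\in Y^*$ and $\zeta_s\in Z^*$. By separability and continuity, after discarding a null set we have $\theta_s\ne0$ and

$$\zeta_s(\varphi(y))=\varphi(\theta_sy)\qquad\text{for all }s\text{ and all }y\in S_Y. \tag{10}$$

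Call the lines $\mathbb R\theta_s$ *directions*. If there are finitely many directions, discard also those that occur only on a null set. The $\theta_s$ span $Y^*$. Since $\varphi(S_Y)$ meets every ray of $Z$, (10) shows that a collection of $\theta_s$ has a nonzero common null vector exactly when the corresponding $\zeta_s$ have one. Thus $n$ of the $\theta_s$ are independent exactly when the corresponding $\zeta_s$ are. For selected evaluations $\theta_i$, we write $x_i=\theta_iy$.

First, *any $n$ evaluations with distinct directions are independent.* Otherwise, a minimal dependent subset gives $\theta_0=\sum_{i=1}^la_i\theta_i$, with $2\le l<n$ and all $a_i\ne0$. Complete $\theta_1,\dots,\theta_l$ to a basis of evaluations and write $\zeta_0=\sum_{i=1}^nb_i\zeta_i$. Then

$$\varphi\Big(\sum_{i=1}^la_ix_i\Big)=\sum_{i=1}^nb_i\varphi(x_i)\quad\text{on }S_Y.$$

Testing on the coordinate axes gives $b_i=0$ for $i>l$. As $l<n$, the vector $(x_1,\dots,x_l)$ covers a neighbourhood of zero when $y$ runs over $S_Y$. It follows that $\varphi(a_1x_1+a_2x_2)=\varphi(a_1x_1)+\varphi(a_2x_2)$ near zero, contrary to (N).

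Next, *there are exactly $n$ directions.* Suppose that there are more. Choose evaluations $\theta_1,\dots,\theta_m$ with distinct directions, where $m=n+2$ if this is possible and $m=n+1$ otherwise. Put

$$U=\Big\{u\in\mathbb R^m:\sum u_i\theta_i=0\Big\},\qquad V=\Big\{v\in\mathbb R^m:\sum v_i\zeta_i=0\Big\}.$$

Both spaces have dimension $m-n$, and their nonzero vectors have at least $n+1$ nonzero entries. Let $N_y=\langle\cdot,\varphi(y)\rangle\in Y^*$ be the normal to the $C^1$ hypersurface $S_Y$ at $y$. For $v\in V$, the function $\sum v_i\varphi(x_i)$ vanishes on $S_Y$. Therefore, at points of $S_Y$ where all $x_i\ne0$,

$$\sum_{i=1}^mv_i\varphi'(x_i)\theta_i=\kappa_y(v)N_y \tag{11}$$

for some linear functional $\kappa_y$ on $V$.

Choose $y_0\in S_Y$ with $x_1=\dots=x_{n-1}=0$. At this point $x_i\ne0$ for $i\ge n$. Since $N_{y_0}(y_0)>0$, the functionals $N_{y_0},\theta_1,\dots,\theta_{n-1}$ form a basis. Hence, for small $\delta$, the variables $(x_1,\dots,x_{n-1})\in(-\delta,\delta)^{n-1}$ are $C^1$ coordinates on a piece of $S_Y$ on which $x_n,\dots,x_m$ do not vanish. There are at least three such coordinates.

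*The case $m=n+1$.* All directions have been listed, so $y=\sum_{i=1}^mx_ie_i$ for fixed, nonzero, disjointly supported $e_i\in E$. Thus $N_y=\sum\varphi_i(x_i)\theta_i$, where $\varphi_i(t)=\int e_i\varphi(te_i)\,d\mu$ is odd and strictly increasing. Fix nonzero $u\in U$ and $v\in V$. By (11), the vector $(v_i\varphi'(x_i))_i$ is a linear combination of $(\varphi_i(x_i))_i$ and $u$. With

$$w_i(t)=\big(u_i,\ \varphi_i(t),\ v_i\varphi'(t)\big)\in\mathbb R^3,$$

we obtain $\det(w_1(x_1),w_2(x_2),w_3(x_3))=0$ whenever $0<|x_1|,|x_2|,|x_3|<\delta$. But $\varphi_i$ is odd and nonzero, $\varphi'$ is even and nonconstant, and $u_iv_i\ne0$. So, for each $i$, the vectors $w_i(t)$, $0<|t|<\delta$, span $\mathbb R^3$. By trilinearity the determinant would vanish on all triples of vectors, which is absurd.

*The case $m=n+2$.* For $k\ge n$, we have

$$\theta_k=c_kN_{y_0}+\sum_{i<n}\frac{\partial x_k}{\partial x_i}(0)\,\theta_i,\qquad c_k\ne0.$$

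For at least one $k\in\{n,n+1\}$, two of these partial derivatives are nonzero. Otherwise, eliminating $N_{y_0}$ would give a nontrivial relation among at most four of the $\theta_i$. Fix such a $k$. After renumbering and decreasing $\delta$, the derivatives $\partial x_k/\partial x_1$ and $\partial x_k/\partial x_2$ do not vanish on the coordinate cube. If $n>4$, fix nonzero values of $x_4,\dots,x_{n-1}$.

Let $x_1,x_2,x_3$ be nonzero and put $d_i=\varphi'(x_i)$. Since $\dim V=2$, there is $v\ne0$ with $\kappa_y(v)=0$. By (11), the four equations $u_i=d_iv_i$, $i\in\{1,2,3,k\}$, have a nonzero solution in the four-dimensional space $U\times V$. So their determinant vanishes. By Laplace expansion, it equals $\sum c_{il}d_id_l$, summed over the pairs $i<l$ in $\{1,2,3,k\}$. Up to sign, each constant $c_{il}$ is a product of $2\times2$ minors of bases of $U$ and $V$. It is nonzero, because no nonzero vector of $U$ or $V$ has two zero entries. Writing $d=(d_1,d_2,d_3)$, we obtain

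$$R(d)+\varphi'(x_k)L(d)=0, \tag{12}$$

where

$$R(d)=c_{12}d_1d_2+c_{13}d_1d_3+c_{23}d_2d_3,\qquad L(d)=c_{1k}d_1+c_{2k}d_2+c_{3k}d_3.$$

Here $d$ runs over $\Delta^3$, where $\Delta=\varphi'((0,\delta))$ is an interval with nonempty interior by (N). The quadratic form $R$ is nondegenerate, so it does not vanish on an open piece of the plane $L=0$. By (12), this plane misses the interior of $\Delta^3$. Thus $L$ does not change sign on $\Delta^3$. Since $c_{3k}\ne0$, it follows that $L(d)\ne0$ whenever $d_3$ is interior to $\Delta$.

Fix $x_3$ with this property and write $x_k=g(x_1,x_2)$. Since $\varphi'$ is even, (12) gives

$$\varphi'(g(x_1,x_2))=\varphi'(g(-x_1,x_2))\qquad\text{on }(0,\delta)^2.$$

The mapping $(x_1,x_2)\mapsto(g(x_1,x_2),g(-x_1,x_2))$ has nonzero Jacobian, because each partial derivative of $g$ has a constant sign. So the two arguments of $\varphi'$ can locally be varied independently. Hence $\varphi'\circ g$ is locally constant, and therefore equals a constant $c$ on $(0,\delta)^2$. Then $R(d)+cL(d)=0$ for all $(d_1,d_2)\in\Delta^2$, which contradicts $c_{12}\ne0$.

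Thus there are exactly $n$ directions. Therefore $Y$ has a basis of disjointly supported unit vectors $e_1,\dots,e_n$, and the $\varphi(e_i)$ form a basis of $Z$. For $|t|\le1$ and $l\ne i$, some vector $te_i+t'e_l$ lies in $S_Y$. By (6), $\varphi(te_i)=c_i(t)\varphi(e_i)$, where $c_i$ is an increasing homeomorphism of $[-1,1]$. If $\|x\|\le1$ and either $x=\sum t_ie_i$ or $\varphi(x)=\sum t_i\varphi(e_i)$, then all $|t_i|\le1$. This proves both implications in (9).

**Step 2. Proof of (9) when $\dim Y=\infty$.**

Let $\pi$ be a probability measure on $\Omega_0$ equivalent to $\mu$. Let $L_0$ be the space of measurable functions, with convergence in $\pi$-measure. We claim that *some sequence in $S_Y$ tends to zero in $L_0$.*

Suppose not. Then there is $\delta>0$ such that

$$\pi\{|y|>\delta\}>\delta\qquad\forall y\in S_Y. \tag{13}$$

Since $\varphi(S_Y)$ is bounded and meets every ray of $Z$, a similar inequality holds on $S_Z$. Hence sequences in $Y$ or $Z$ that are Cauchy in $L_0$ are Cauchy in norm, and both spaces are closed in $L_0$.

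Let $y\in S_Y$ be full. If $x\in Y$ and $\langle x,\varphi(y)\rangle=0$, then $\|y+\varepsilon x\|=1+o(\varepsilon)$. Differentiating $\varphi((y+\varepsilon x)/\|y+\varepsilon x\|)\in Z$ pointwise at $\varepsilon=0$ gives $\varphi'(y)x\in Z$.

For the dual statement, put $z=\varphi(y)$ and take $v\in Z$ with $\int vz\psi'(z)\,d\mu=0$. The derivative $(\Phi\circ\psi)'(t)=t\psi'(t)$, taken as zero at zero, is continuous and has modulus at most $|\psi(t)|/q_0$. So $\rho(\psi(rz+\varepsilon v))$ is a $C^1$ function of $(r,\varepsilon)$. At $(1,0)$, its $r$-derivative is positive and its $\varepsilon$-derivative is zero. The implicit function theorem and (6) give $r(\varepsilon)=1+o(\varepsilon)$ with $\psi(r(\varepsilon)z+\varepsilon v)\in S_Y$. Pointwise differentiation yields $v/\varphi'(y)\in Y$.

For $w\in L_0$, the subspace $Y(w)=\{x\in Y:wx\in Y\}$ is closed. The functions $w$ for which it has finite codimension in $Y$ form an algebra $\mathcal A$ containing the constants. Fix a full $y_0\in S_Y$. By the last two paragraphs,

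$$\varphi'(y)/\varphi'(y_0)\in\mathcal A\qquad\text{for every full }y\in S_Y. \tag{14}$$

Choose a weakly null sequence $y_n\in S_Y$. For $w\in\mathcal A$, we have $\operatorname{dist}(y_n,Y(w))\to0$. Hence

$$\text{there are }y_n'\in Y\text{ with }y_n'-wy_n\to0\text{ in }L_0. \tag{15}$$

As $\{y_n\}$ is bounded in $L_0$, the set of $w$ satisfying (15) is closed in $L_0$. By the Weierstrass theorem, it contains all continuous functions of finitely many elements of $\mathcal A$. It therefore contains $1_A$ for every $A$ in the $\sigma$-algebra $\mathcal G$ generated by $\mathcal A$. We show that $1_Ay_n\to0$ in $L_0$ for two kinds of sets $A\in\mathcal G$.

First, let $\pi(A)\le\delta/2$. The functions $y_n'$ given by (15) for $w=1_A$ tend to zero in measure off $A$. By (13), $\|y_n'\|\to0$, and the assertion follows.

Second, let $A$ be an atom of $\mathcal G$. Given $x\in Y$, take a three-dimensional subspace $X\subset Y$ containing $x$ and $y_0$, with evaluations $\theta_s\in X^*$. By Fubini's theorem, $S_X$ has a countable dense set of full elements. The functions in (14) are a.e. constant on $A$. Hence, for $s,s'\in A$ outside a fixed null set, there is a constant $c_{ss'}$ such that

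$$\varphi'(\theta_sy)=c_{ss'}\,\varphi'(\theta_{s'}y)$$

for all $y\in S_X$ at which both arguments are nonzero. If $\theta_s$ and $\theta_{s'}$ were independent, the pair of arguments would cover a neighbourhood of zero in $\mathbb R^2$, contrary to (N). So $x/y_0$ is constant on $A$. Thus $1_AY$ is one-dimensional, and the weakly null sequence $1_Ay_n$ tends to zero in norm.

The set $\Omega_0$ is a finite union of sets of these two kinds. So $y_n\to0$ in $L_0$, which contradicts (13). The claim is proved.

We may now take $y_n\in S_Y$ with $y_n\to0$ a.e. Let $\|x\|<1$. If $x\in Y$, choose $r_n\in[0,2]$ with $\|x+r_ny_n\|=1$. The functions $\varphi(x+r_ny_n)\in Z$ are bounded in norm and converge a.e. to $\varphi(x)$, so $\varphi(x)\in Z$.

If $\varphi(x)\in Z$, choose $r_n>0$ so that $x_n=\psi(\varphi(x)+r_n\varphi(y_n))$ has norm one. The $r_n$ are bounded, because $\{\varphi(x_n)\}$ is bounded and $\|\varphi(y_n)\|\ge1$. By (6), $x_n\in Y$. Since $x_n\to x$ a.e., we get $x\in Y$. This proves (9).

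**Step 3. The structure of $Y$.**

Fix a full $h\in Y$ with $\|h\|=1/2$, and put $Y_h=\{x\in Y:x/h\in L_\infty\}$. The functions $w\in L_\infty(\Omega_0)$ with $wY_h\subset Y_h$ form a unital algebra that is closed under bounded a.e. convergence. By the monotone class theorem, this algebra is $L_\infty(\mathcal F)$ for a $\sigma$-algebra $\mathcal F$ containing the null sets.

Let $y\in Y$ have norm less than one, and let $y/h$ lie between two positive constants. We claim that

$$\varphi'(y)Y_h\subset Z,\qquad \varphi'(y)/\varphi'(h)\in L_\infty(\mathcal F). \tag{16}$$

For $x\in Y_h$ and small $\varepsilon$, (9) gives $\varphi(y+\varepsilon x)\in Z$. By (Φ) and (5), the difference quotients at zero are dominated by a multiple of $|\varphi(h)|$. So $v=\varphi'(y)x\in Z$. Again by (9), $\psi(\varphi(h)+\varepsilon v)\in Y$ for small $\varepsilon$. These difference quotients are dominated by a multiple of $|h|$, so $v/\varphi'(h)\in Y_h$. This proves (16).

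Next, we show that $x/h$ is $\mathcal F$-measurable for $x\in Y_h$. We may assume that $|x|<|h|$. On $D=\{\xi\in\mathbb R^2:|\xi_2|<|\xi_1|\}$, consider

$$f_{t,t'}(\xi)=\varphi'(t\xi_1+t'\xi_2)/\varphi'(\xi_1),\qquad 2|t'|<t<1.$$

By (16), all $f_{t,t'}(h,x)$ are $\mathcal F$-measurable. Suppose that all $f_{t,t'}$ agree at two linearly independent vectors $\xi,\xi'$. Near each $(t,0)$, the numbers $t\xi_1+t'\xi_2$ and $t\xi_1'+t'\xi_2'$ can be varied independently. So $\varphi'$ is locally constant on $(0,|\xi_1|)$, contrary to (N). Lemma 1.5, with $g(\xi)=\xi_2/\xi_1$, gives the assertion.

To treat the rest of $Y$, let $B(r,r')$ be the unique real solution $b$ of

$$\varphi(b)+\varphi(r+b)=\varphi(r)+\varphi(r'). \tag{17}$$

The function $B$ is continuous, and $|B(r,r')|\le|r'|$. We claim that $B(x,y)\in Y$ for all $x,y\in Y$ of sufficiently small norm. Let $b$ minimize over $Y$ the coercive convex functional

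$$\rho(b)+\rho(x+b)-\langle b,\varphi(x)+\varphi(y)\rangle.$$

Comparison with zero gives $\rho(b)\le\rho(x)+\|b\|\,\|\varphi(x)+\varphi(y)\|$. By (5), $b\to0$ as $x,y\to0$. Hence, for small $x$ and $y$, the derivative $\varphi(b)+\varphi(x+b)-\varphi(x)-\varphi(y)$ belongs to $Z$ by (9). It annihilates $Y$ and is fixed by $P^*$, so it is zero. Thus $b=B(x,y)$.

Now let $x\in Y$ be arbitrary. For all small $t_1,t_2,t_3$, we have $B(t_1h+t_2x,t_3h)\in Y_h$. So the functions

$$f_{t_1,t_2,t_3}(\xi)=B(t_1\xi_1+t_2\xi_2,\ t_3\xi_1)/\xi_1,\qquad \xi_1\ne0,$$

become $\mathcal F$-measurable on substituting $\xi=(h,x)$. Suppose that they agree at independent vectors $\xi,\xi'$. Moving $(t_1,t_2)$ along the line $t_1\xi_1'+t_2\xi_2'=0$, we get $B(r,r')=B(0,r')$ for all small $r,r'$. By (17), $\varphi(r+b)=\varphi(r)+\varphi(b)$ for all small $r,b$, contrary to (N). By Lemma 1.5, $x/h$ is $\mathcal F$-measurable.

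**Step 4. The formulas for $P$.**

For $g\in L_\infty(\mathcal F)$, (16) gives $gh\varphi'(h)\in Z$. Since $x-Px$ annihilates $Z$,

$$\int_{\Omega_0}g\,(x/h-Px/h)\,d\nu=0.$$

The measure $\nu$ is finite, and $Px/h$ is $\mathcal F$-measurable by Step 3. This proves (7).

Assume (A). By (16), $\varphi'(th)/\varphi'(h)$ is $\mathcal F$-measurable for $0<t<1$. If the even functions $\xi\mapsto\varphi'(t\xi)/\varphi'(\xi)$ all agreed at $\xi>0$ and $\lambda\xi$, with $\lambda>1$, then $\varphi'(\lambda r)=c\varphi'(r)$ on $(0,\xi)$. Integration would contradict (A). So $|h|$ is $\mathcal F$-measurable by Lemma 1.5. Hence $d\nu/d\mu$ is $\mathcal F$-measurable, and the sets $\{|h|>1/n\}$ show that $\mu$ is $\sigma$-finite on $\mathcal F$. Formula (7) now reduces to (8). The last assertion holds because $\tau_a(\omega g)=\omega\tau_a(g)$. □

We turn to arbitrary constraint sets. By [6], a retraction $Q:E\to C$ is sunny and nonexpansive exactly when

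$$\langle Qu-u,j(Qu-p)\rangle\le0\qquad\forall u\in E,\ p\in C. \tag{18}$$

For $a,b>0$, put

$$\chi_{a,b}(t)=\tau_b(t-\tau_a(t)),\qquad \sigma_a(t)=1_{\{|t|>a\}}\operatorname{sign}t.$$

If $C$ is truncation-stable, two applications of (4) give

$$x+\chi_{a,b}(y-x)\in C\qquad\forall x,y\in C. \tag{19}$$

As $b\downarrow0$, the functions $\chi_{a,b}/b$ converge pointwise to $\sigma_a$ and are dominated by $|\sigma_a|$. As $a\downarrow0$ and $b\to\infty$, we have $\chi_{a,b}(x)\to x$ in $E$. Finally, every continuous odd increasing function $f$ satisfies

$$f(t)=\int_0^\infty\sigma_a(t)\,df(a). \tag{20}$$

**Theorem 2.2.** *Assume (Φ) and (A). For a set $C\subset E$ of dimension at least five, possibly infinite, the following are equivalent:*

*(i) $C$ is the common fixed point set of a family of nonexpansive mappings of $E$;*

*(ii) $C$ is closed, convex and truncation-stable;*

*(iii) $C$ is the range of a sunny nonexpansive retraction defined on $E$.*

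*The implication (ii)$\Rightarrow$(iii) holds for every nonempty $C$ under (Φ) alone.*

*Proof.* Clearly (iii) implies (i). We prove (i)$\Rightarrow$(ii) in three steps, and (ii)$\Rightarrow$(iii) in the fourth.

**Step 1.** *If a cone $M$ is a retract and $\dim\operatorname{lin}M\ge4$, then $\tau_a(M)\subset M$.*

For $z\in M$, the cone $K_M(z)$ contains $M$ and $-z$. Hence $\operatorname{lin}K_M(z)$ contains $\operatorname{lin}M$ and $z$. By Lemma 1.3(iii) and Theorem 2.1, it also contains $Gz=\tau_a(z)-z$. By Lemma 1.4, the solution of $z'=Gz$ starting from $x\in M$ stays in $M$. This solution is

$$z(t)=\tau_a(x)+e^{-t}(x-\tau_a(x)).$$

Letting $t\to\infty$ gives $\tau_a(x)\in M$.

**Step 2.** *Such a cone $M$ is truncation-stable.*

Fix $x,y\in M$ and $\varepsilon>0$. For $z\in M$, Step 1 applies to $K_M(z)$, which contains $y-z$. So $\varepsilon^{-1}\tau_\varepsilon(y-z)\in K_M(z)$. By Lemma 1.4, the solution $z_\varepsilon$ of

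$$z'=\varepsilon^{-1}\tau_\varepsilon(y-z),\qquad z(0)=x,$$

stays in $M$. This equation is solved pointwise: $z_\varepsilon$ moves towards $y$ with unit speed until the distance is at most $\varepsilon$, and it never passes $y$. By dominated convergence, $z_\varepsilon(a)\to x+\tau_a(y-x)$ as $\varepsilon\downarrow0$. This proves (4) for $M$.

**Step 3.** *Every retract of dimension at least five is truncation-stable.*

Property (4) is preserved by translations and intersections. First let $M$ be a cone which is a retract, with $\dim M\ge5$ and $\dim\operatorname{lin}M\le3$. We claim that

$$M=\bigcap_{z\in M\setminus\operatorname{lin}M}K_M(z). \tag{21}$$

The inclusion $\subset$ is clear. Let $w$ belong to the right side. Since $\operatorname{lin}M+\mathbb Rw$ has dimension at most four, there is $z\in M$ outside this subspace. The ray $z+tw$, $t\ge0$, avoids $\operatorname{lin}M$. Lemma 1.4, with $G\equiv w$ and $O=E\setminus\operatorname{lin}M$, shows that the ray lies in $M$. Thus $w=\lim_{t\to\infty}(z+tw)/t\in M$.

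Each cone on the right of (21) is a retract of dimension at least five, and $\operatorname{lin}K_M(z)$ strictly contains $\operatorname{lin}M$. Starting from Step 2, downward induction over $\dim\operatorname{lin}M=3,2,1,0$ proves the assertion for cones.

For any closed convex set $C$, we have $C=\cap_{x\in C}(x+K_C(x))$. Indeed, if $w\notin C$ and $x\in C$ is nearest to $w$, then $j(w-x)$ is nonpositive on $K_C(x)$ and positive at $w-x$. If $C$ is a retract of dimension at least five, so is every $K_C(x)$. Hence $C$ is truncation-stable. By Lemma 1.3(i), we have proved (i)$\Rightarrow$(ii).

**Step 4.** *Construction of the retraction.*

Let $C$ be nonempty and satisfy (ii). After a translation, $0\in C$. For $p\in C$, the function $\chi_{a,b}(p)$ lies in $C$ by (19). It is bounded and has support of finite measure, so $C\cap L_2$ is dense in $C$.

Let $C_2$ be the closure of $C\cap L_2$ in $L_2$. It is convex and truncation-stable. For $u\in E\cap L_2$, let $q$ be the $L_2$-nearest point of $C_2$ to $u$, so that $\int(q-u)(q-p)\,d\mu\le0$ for $p\in C_2$. Replace $p$ by $q+\chi_{a,b}(p-q)$, divide by $b$, and let $b\downarrow0$. We get

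$$\int(q-u)\,\sigma_a(q-p)\,d\mu\le0\qquad\forall p\in C_2,\ a>0. \tag{22}$$

Taking $p=0$ gives $\int(|q|-a)^+d\mu\le\int(|u|-a)^+d\mu$. Integration against $\varphi'(a)\,da$ yields $\rho(q)\le\rho(u)$, so $q\in E$.

Choose $q_n\in C\cap L_2$ converging to $q$ in $L_2$ and a.e. For fixed $a,b$, the functions $\chi_{a,b}(q_n)\in C$ are bounded by $b$, and their supports have uniformly bounded measure. They are therefore bounded in $E$ and converge weakly to $\chi_{a,b}(q)$. Hence $\chi_{a,b}(q)\in C$, and so $q\in C$.

Put $Qu=q$. For $p\in C\cap L_2$ with $p\ne q$, integrate (22) by means of (20), with $f(t)=\varphi(t/\|q-p\|)$. This gives the inequality in (18), and by density it holds for all $p\in C$. Adding these inequalities for $u,u'\in E\cap L_2$ gives

$$\|Qu-Qu'\|^2\le\langle u-u',j(Qu-Qu')\rangle.$$

Thus $Q$ extends to a nonexpansive mapping of $E$ into $C$. It fixes $C\cap L_2$, hence $C$, and it satisfies (18) by continuity. □

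We can now identify the point that the steepest-descent method finds.

**Theorem 2.3.** *Assume (Φ) and (A). Let $C$ be a common fixed point set of nonexpansive mappings of $E$, with $\dim C\ge5$, and let $F:E\to E$ be any mapping. A point $p_*\in C$ solves (1) if and only if*

$$\int_{\{|p_*-p|>a\}}Fp_*\,\operatorname{sign}(p_*-p)\,d\mu\le0\qquad\forall p\in C,\ a>0. \tag{23}$$

*If $E\subset L_2$, this is also equivalent to*

$$\int Fp_*\,(p_*-p)\,d\mu\le0\qquad\forall p\in C. \tag{24}$$

*In particular, suppose that $E\subset L_2$, that $C=\mathrm{Fix}(T)$ for a nonexpansive $T:E\to E$, and that $F$ is $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$. Under (3), the sequence (2) converges in $E$ to the unique solution of (24) in $C$. For $F=\frac12(I-u)$, its limit is the fixed point nearest to $u$ in the $L_2$ norm.*

*Proof.* By Theorem 2.2 and (19), we may replace $p$ in (1) or (24) by $p_*+\chi_{a,b}(p-p_*)$. Divide by $b$ and let $b\downarrow0$. Then $\chi_{a,b}(p_*-p)/b\to\sigma_a(p_*-p)$ in $E$. The mapping $j$ is continuous and homogeneous, and it sends a nonzero function with values in $\{-1,0,1\}$ to a positive multiple of itself. Hence each of (1) and (24) implies (23).

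Conversely, for $p\ne p_*$, integrate (23) by means of (20). The choice $f(t)=\varphi(t/\|p_*-p\|)$ gives (1), and $f(t)=t$ gives (24) when $E\subset L_2$. Fubini's theorem applies because $Fp_*\cdot f(p_*-p)$ is integrable in each case.

The convergence follows from [7, Theorem 2.1] and Lemma 1.1(i). For $F=\frac12(I-u)$, one can take $\eta=1/2$ and $\gamma=3/4$, and (24) characterizes the $L_2$-nearest point. □

**Remarks**

1. The number $\tau_a(r)\pm\tau_a(r')$ lies between $0$ and $r\pm r'$. So every set defined by upper and lower bounds on the quantities $x(s)$ and $x(s)\pm x(s')$ is truncation-stable. This includes obstacles, monotonicity and a prescribed modulus of continuity. The closed cone generated by the convex functions on $[0,1]$ violates (4), so under (A) it is not a fixed point set.

2. Conditions (4) and (23) do not involve $\Phi$. Suppose that two Orlicz functions satisfy (Φ) and (A) and define the same space of functions. Then their norms have the same fixed point sets of dimension at least five, and the same sunny nonexpansive retractions onto them.

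3. By Jensen's inequality, every operator of the form (8) is a contractive projection. Thus, under (A), Theorem 2.1 is an exact description in rank at least four.

4. We do not classify the sets of smaller dimension, or the fixed point sets of mappings defined only on a proper subset of $E$.

## 3. Examples

**Example 3.1.** *There is a function $\Phi$ satisfying (Φ) and (A) such that $L_\Phi[0,1]$ has a contractive projection of rank three which is not of the form (7), and a four-dimensional retract which is not truncation-stable.*

Let $H=\{x\in\mathbb R^4:\sum x_i=0\}$. Denote the Euclidean norm by $|x|$, and the elementary symmetric polynomials of degrees three and four by $s_3$ and $s_4$. For a large constant $N$, and for $x\in H$ with $|x|\le3$, put

$$W(\xi)=\xi^4-2\xi^2+N,\qquad A(x)=\sqrt{N-s_4(x)},\qquad B(x)=\frac{s_3(x)}{2A(x)}.$$

As $N\to\infty$, the function $B$ tends to zero in $C^1$ on this ball. So, for large $N$, the set

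$$\Gamma=\{x\in H:|x|\le3,\ |x|^2=4+2B(x)^2\}$$

is a smooth radial graph over the Euclidean unit sphere of $H$, and $A+Bx_i>0$ on $\Gamma$. Also $\Gamma=-\Gamma$. For $x\in\Gamma$, comparison of coefficients gives

$$\Pi(\xi):=\prod_{i=1}^4(\xi-x_i)=W(\xi)-(A+B\xi)^2.$$

In particular, $\sqrt{W(x_i)}=A+Bx_i$. On the dense part of $\Gamma$ where the $x_i$ are distinct, differentiation of $\Pi(x_i)=0$ along $\Gamma$ gives

$$\frac{dx_i}{\sqrt{W(x_i)}}=\frac{2(dA+x_i\,dB)}{\Pi'(x_i)}.$$

By Lagrange interpolation, $\sum_ix_i^l/\Pi'(x_i)=0$ for $l=0,1,2$. We obtain a case of Abel's addition theorem:

$$\sum_{i=1}^4\frac{dx_i}{\sqrt{W(x_i)}}=0,\qquad \sum_{i=1}^4\frac{x_i\,dx_i}{\sqrt{W(x_i)}}=0\qquad\text{on }\Gamma. \tag{25}$$

Define

$$\psi_0(\xi)=\int_0^\xi W(\min\{|r|,3\})^{-1/2}\,dr,\qquad \Phi_0(t)=\int_0^t\psi_0^{-1}(r)\,dr.$$

By (25), the sums $\sum\psi_0(x_i)$ and $\sum\Phi_0(\psi_0(x_i))$ are constant on the connected surface $\Gamma$. The first constant is zero by symmetry. Call the second one $m>0$, and put $\Phi=4\Phi_0/m$.

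The function $\varphi'=\Phi''$ is continuous on $\mathbb R$ and lies between two positive constants, so (Φ) holds. An identity $\varphi(\lambda t)=c\varphi(t)$ near zero would force $c=\lambda$, and then $\varphi(t)/t=\varphi'(0)$ near zero. This is false because $W$ is not constant. So (A) holds.

Identify $\mathbb R^4$ with the functions that are constant on the four quarters of $[0,1]$. Acting coordinatewise, $\psi_0$ maps $\Gamma$ continuously and injectively into the unit sphere $S_H$ for the norm of $E$. Both sets are two-dimensional topological spheres, so the mapping is onto by invariance of domain. Hence $\varphi(S_H)=(4/m)\Gamma\subset H$. By Lemma 1.2, the orthogonal projection onto $H$ is contractive on $E$. It is not of the form (7), since $H$ has no basis of disjointly supported functions.

For $x\in\mathbb R^4$, let $\bar x$ be the mean of its coordinates. The mapping $x\mapsto x-\max\{\bar x,0\}(1,1,1,1)$ agrees with a linear contraction on each side of $H$, so it is nonexpansive. Composing it with the conditional expectation onto $\mathbb R^4$ gives a nonexpansive retraction of $E$ onto $\{x\in\mathbb R^4:\bar x\le0\}$. This four-dimensional set contains $0$ and $(-3,1,1,1)$, but not $(-1,1,1,1)$. So it violates (4).

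**Example 3.2.** *Conditions (A) and (N) cannot be omitted.*

Let $\mu$ be Lebesgue measure on $\mathbb R$ and let $n\ge5$. Suppose that (A) fails, with constants $\lambda,c,\delta$. Take disjoint intervals $A_i,B_i$ of a common length greater than $1/\Phi(\delta)$. Let $Y$ be spanned by $e_i=1_{A_i}+\lambda1_{B_i}$, $1\le i\le n$. If $y=\sum t_ie_i\in S_Y$, then all $|t_i|<\delta$, and

$$\varphi(y)=\sum_i\varphi(t_i)(1_{A_i}+c1_{B_i}).$$

By Lemma 1.2, $Y$ is the range of a contractive projection. But $\tau_1(e_1)\notin Y$. Thus (8) and Theorem 2.2 fail for every $\Phi$ that violates (A).

For $\Phi(t)=|t|^p$ with $p>2$, intervals of any common length can be used, so the construction works in $L_p[0,1]\subset L_2[0,1]$, with $c=\lambda^{p-1}$. Take $C=Y$ and $F=\frac12(I-u)$, where $u=c1_{A_1}-1_{B_1}$. Then $p_*=0$ solves (1). It does not solve (24), because $c\ne\lambda$ gives $\int ue_1\,d\mu\ne0$. So Theorem 2.3 does not extend to $L_p$.

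Finally, suppose that $\varphi$ is linear on $(0,\delta)$. With $n+1$ long intervals in $\mathbb R$ as above, put $Y=\{\sum_{i=0}^nt_i1_{A_i}:\sum t_i=0\}$. Then $\varphi(S_Y)\subset Y$, so $Y$ is the range of a contractive projection of rank $n$. It has no basis of disjointly supported functions. Thus (7) fails for every $\Phi$ that violates (N).
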